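# The Least Attainable Error of Class-Selective Rejection: Exact Exponents at Low and Intermediate Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimum class-selective rule minimises the error rate for given class distributions and a given average number of selected classes. We ask how small this error can be when the class centres are also chosen optimally. There are exp(RL) equiprobable classes, and the average number of selected classes is any constant greater than one.

For unit-covariance Gaussian classes of any dimension, with centres of squared norm at most 2L, the least error has exponent exactly 2 − 2√(2R) whenever 0 < R ≤ 169/512 ≈ 0.330. The regular simplex attains it. For 6 − 4√2 ≈ 0.343 < R < 1, the simplex is exponentially suboptimal.

For binary templates of length L with independent bit errors of any probability p < 1/2, the exponent is determined on an explicit non-empty interval of rates depending on p. On these two ranges, Forney's 1968 bound for variable-size list decoding is therefore optimal among all codes. The exponent at other rates is not determined.

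**Key Words:** classification, class-selective rejection, list decoding, error exponent, simplex.

## Contents

1. Introduction
2. A Necessary Condition
3. Optimal Error Exponents
4. Upper-bounds
5. Examples
6. Implications
7. Conclusion

## 1 Introduction

Consider N equiprobable classes with p.d.f.'s $W_1,\dots,W_N$. Let I be the true class and Y the pattern. A class-selective rule assigns to Y a subset S(Y) of the classes. Its error rate, its average number of classes, and its average number of wrong classes are

$$e=\Pr\{I\notin S(Y)\},\qquad \bar n=E|S(Y)|,\qquad f=\bar n-1+e. \tag{1}$$

Extending Chow's reject rule [2], Ha [1] proved that the best non-empty subsets are obtained by thresholding the posterior probabilities, with the best class as a fallback. His examples, which include three Gaussian classes on an equilateral triangle, show that the advantage over top-n ranking depends on the class distributions. This raises the question of how low the $e-\bar n$ curve can be when the classes are placed as well as possible.

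We study two models, each with a size parameter $L\to\infty$ and $N=\lceil\exp(RL)\rceil$ classes.

- **Gaussian model.** $W_i$ is Gaussian with identity covariance and centre $c_i$, where $|c_i|^2\le 2L$. The dimension is unrestricted.
- **Binary model.** The centre $c_i$ lies in $\{0,1\}^L$, and each bit is flipped independently with probability $p\in(0,\frac12)$.

Let $e^*(\bar n)$ be the infimum of e over all centres and all rules that select non-empty subsets of average size at most $\bar n$. Throughout, $\bar n>1$ is fixed, or more generally $\ln(\bar n-1)=o(L)$. We want to find

$$\mathcal E(R)=\lim_{L\to\infty}-\frac1L\ln e^*(\bar n). \tag{2}$$

For $0<t<1$, we also consider the infimum $r^*(t)$ of the penalised risk $f+e/t$. For given centres, Ha's rule with threshold $t/(1+t)$ minimises this risk among non-empty subsets. Our lower bounds hold even if empty subsets are allowed.

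In coding terms, this is the reliability problem for list decoding with a variable list size. Forney [3] found the optimum decoder and gave achievable exponents. Viterbi [4] obtained exact exponents for orthogonal signals. His extension to the best signal set rests on the hypothesis that one set is asymptotically optimal for the whole family of rules.

Later work improved the achievable bounds at low rates [5] and evaluated random codes exactly [6]. Second-order results are known for fixed list sizes [7] and, with an erasure option, for random ensembles [8]. The classical converse [9] assumes a fixed list size and does not apply here: Section 5 shows that the optimum rule exceeds it by a wide margin. We know of no earlier lower bound, valid for all centres, that determines (2) at a positive rate in either model.

Our lower bound combines the averaging argument of Johnson and Elias (see [9]) with the standard device of drawing two classes from one posterior. It is close in spirit to the work of Barg and McGregor [10] on ordinary decoding below the critical rate. The new step is a case distinction at the noise level where the classes cease to be identifiable. If this level is high, the errors caused by different rivals add up. If it is low, the posterior at that level supplies a second family of rivals, which does at least as much harm.

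Section 2 gives a necessary condition on any rule. Section 3 states the exact exponents and proves the lower bounds. Section 4 proves the matching upper-bounds and the failure of the simplex. Examples and implications follow in Sections 5 and 6.

## 2 A Necessary Condition

The following inequality turns an artificial experiment with two classes, I and J, into a constraint on e and f.

**Theorem 1** *Let I, J be random classes and Y, Ỹ random patterns. Let $\mathcal K(\tilde y)$ be sets of at most ℓ classes, and let A be an event on which $I\ne J$ and $I\in\mathcal K(\tilde Y)$. Suppose that the law of $(I,J,Y,\tilde Y)$, restricted to A, is at most*

$$\frac BN\min\{W_i(y),\,W_j(y)/t\}\,dy\;\Gamma(d\tilde y\mid j,y), \tag{3}$$

*where Γ is a probability kernel not depending on i. Then every rule satisfies*

$$\Pr(A)\le B\,(f+\ell e/t). \tag{4}$$

**Proof:** On the part of A where $J\in S(Y)$, use the first term of the minimum and integrate out $\tilde y$. The sum over $i\neq j$ gives at most Bf. On the part where $J\notin S(Y)$, use the second term. At most ℓ values of i occur for each $\tilde y$, so this part has probability at most $B\ell e/t$. ∎

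We now prepare the experiment. In the Gaussian model we may assume $|c_i|^2=2L$, since one extra coordinate equalises the norms and a rule is free to ignore it. Define the normalised distance by

$$\omega_{ij}=|c_i-c_j|^2/(4L)\quad\text{(Gaussian)},\qquad \omega_{ij}=d_H(c_i,c_j)/L\quad\text{(binary)},$$

where $d_H$ is the Hamming distance.

Let I be uniform. An *observation of level θ* is:

- in the Gaussian model, $U=\theta c_I+Z$, with Z standard normal and $\theta\in[0,1]$;
- in the binary model, $c_I$ with each bit flipped with probability $\theta\in[0,\frac12]$.

The actual pattern has level 1 or p, respectively. Write $P(i|u)$ for the posterior.

The functions $\theta\mapsto H(I|U)/L$ are monotone and equicontinuous. In the Gaussian model, raising the level from θ to θ′ adds at most $(\theta'^2-\theta^2)L$ nats of information. In the binary model, coupling the two noises bounds the change in entropy by $2Lh(|\theta-\theta'|)$, where h is the binary entropy in nats.

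To prove a lower bound, we start from a sequence of configurations realising the lower limit, and may then pass freely to subsequences. We therefore assume that $H(I|U)/L$ converges to a continuous monotone function ψ(θ).

**Lemma 1**

*(a) If ψ(θ) = 0, then for every ε > 0 there are sets $\mathcal K(u)$ of size at most exp(εL) with $\Pr\{I\in\mathcal K(U)\}\to1$.*

*(b) If ψ(θ) > 0, then for some σ > 0,*

$$\liminf\Pr\{P(I|U)\le\exp(-\sigma L)\}>0. \tag{5}$$

*(c) If ψ is positive at the level of the actual pattern, then e + f is bounded away from zero.*

**Proof:** The variable $X=-L^{-1}\ln P(I|U)$ is non-negative, and its mean tends to ψ(θ). For (a), take $\mathcal K(u)=\{i:P(i|u)\ge\exp(-\varepsilon L)\}$ and apply Markov's inequality.

For (b), note that $\Pr\{X>L^{-1}\ln N+x\}\le\exp(-Lx)$. Hence X is uniformly integrable, and σ = ψ(θ)/2 works.

For (c), we have

$$1-e-f\le\Pr\{S(Y)=\{I\}\}\le\Pr\{P(I|Y)>\exp(-\sigma L)\}+\exp(-\sigma L),$$

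and (b) applies. ∎

Say that class i *fits* u if $\langle u,c_i\rangle/(2L)$, respectively $d_H(u,c_i)/L$, is within $L^{-1/3}$ of θ. The true class fits U with probability tending to one. Given U, draw J from the posterior, independently of I.

**Lemma 2** *Assume (5). Along a subsequence there is a number ω, with ω ≤ 1 in the Gaussian model and ω ≤ 2θ(1−θ) in the binary model, with the following property. For every ε > 0, the event $A_\varepsilon$ defined by*

- *$I\neq J$ and $|\omega_{IJ}-\omega|<\varepsilon$,*
- *I and J both fit U, and both have posterior probability at most exp(−σL)*

*has probability bounded away from zero.*

**Proof:** Let $A'$ be the event in the second line. By conditional independence and Jensen's inequality, $\Pr(A')$ is bounded away from zero. Given U and $A'$, the classes I and J are independent and identically distributed.

In the Gaussian model, $\langle c_I,c_J\rangle$ therefore has non-negative conditional mean, so $\omega_{IJ}$ has conditional mean at most 1. In the binary model, let $\pi_k$ be the conditional probability that $c_I$ differs from U in bit k. The $\pi_k$ average to θ + o(1). By concavity, the conditional mean $L^{-1}\sum_k2\pi_k(1-\pi_k)$ of $\omega_{IJ}$ is at most $2\theta(1-\theta)+o(1)$.

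Take a weak limit of the law of $\omega_{IJ}$ given $A'$, and let ω be the smallest point of its support. Finally, $\Pr(A'\cap\{I=J\})\le\exp(-\sigma L)$. ∎

The last lemma passes from the penalised risk to the $e-\bar n$ curve.

**Lemma 3** *Suppose that, at some rate R′ < R, every configuration and rule satisfy $f+e/t\ge\exp(-o(L))$. Then, at rate R, $e^*(\bar n)\ge t\exp(-o(L))$.*

**Proof:** Keep a random set of $N'=\lceil\exp(R'L)\rceil$ classes, and intersect S(Y) with it. The expected new penalised risk is at most $fN'/N+e/t$. Since $f\le\bar n$, the first term is exponentially small. ∎

## 3 Optimal Error Exponents

### 3.1 Gaussian Classes

**Theorem 2** *In the Gaussian model, for $0<R\le169/512$,*

$$\mathcal E(R)=2-2\sqrt{2R}. \tag{6}$$

*Moreover, if $3/16\le g<1$, $t=\exp(-2gL)$ and $0<R\le(1-g)^2/2$, then*

$$\lim\frac1L\ln r^*(t)=R-\frac{(1-g)^2}{2}. \tag{7}$$

*The regular simplex attains both exponents.*

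**Remarks:** The upper-bounds on $e^*$ and $r^*$ are proved in Section 4.1. The lower bound on $e^*$ follows from that on $r^*$: apply Lemma 3 with $R'=(1-g)^2/2$, and let g decrease to $1-\sqrt{2R}$.

**Proof of the lower bound in (7):** Let Ω be the lower limit of $L^{-1}\ln(f+e/t)$. The right side of (7) is non-positive. By Lemma 1(c), we may therefore assume ψ(1) = 0. Let θ* be the least level at which ψ vanishes.

*The experiment.* Take θ, σ and ω as in Lemma 2. Choose $a\in[\theta^*,1]$, $\rho\in[0,1]$ and a real λ. With a fresh standard normal Z′, set

$$\tilde Y=ac_I+\rho(U-\theta c_I)+\sqrt{1-\rho^2}\,Z',\qquad Y=\tilde Y+\lambda c_J .$$

Then Ỹ is exactly an observation of I of level a, so Lemma 1(a) applies to it. Put

$$w=\frac{\theta}{2-\omega}\bigl(c_J-(1-\omega)c_I\bigr),\qquad v=ac_I+\rho w+\lambda c_J .$$

Let D and T be the values of $|v-c_I|^2/(2L)$ and $\langle v,c_I-c_J\rangle/(2L)$ for a pair at distance exactly ω. We claim that

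$$T\le g\quad\Longrightarrow\quad\Omega\ge\sigma+\frac{\theta^2\omega}{2-\omega}-D. \tag{8}$$

On $A_\varepsilon$, the vectors $U-\theta c_I$ and w have the same inner products with $c_I$ and $c_J$, up to O(εL). Also $|w|^2/2=L\theta^2\omega/(2-\omega)+O(\varepsilon L)$. Let φ be the standard normal density. On $A_\varepsilon$, the joint density of (I, U, J) thus satisfies

$$\frac1N\varphi(u-\theta c_i)P(j|u)\le\frac1N\exp\Bigl\{-L\Bigl(\sigma+\frac{\theta^2\omega}{2-\omega}-O(\varepsilon)\Bigr)\Bigr\}\varphi(u-\theta c_i-w).$$

If U had the density in the last factor, Y would have density $\varphi(y-v)$.

Except on an event of vanishing probability, on $A_\varepsilon$ we have $I\in\mathcal K(\tilde Y)$, and Y and v have the same inner products with $c_I$ and $c_J$ up to O(εL). In that case

$$\frac{\varphi(Y-v)}{W_I(Y)}=\exp\{L(D+O(\varepsilon))\},\qquad\frac{W_I(Y)}{W_J(Y)}=\exp\{L(2T+O(\varepsilon))\}.$$

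Since Ỹ is a function of (J, Y), condition (3) holds with

$$B=\exp\Bigl\{L\Bigl(D-\sigma-\frac{\theta^2\omega}{2-\omega}+O(\varepsilon)\Bigr)\Bigr\},\qquad \ell=\exp(\varepsilon L).$$

Theorem 1 and ε → 0 prove (8).

Now put

$$a_0=\frac{1+g}2,\qquad\gamma=\frac{(\omega-g)_+}{2\omega},\qquad G(\omega)=2\omega\gamma^2,$$

with γ = 0 at ω = 0. Both γ and G are non-decreasing in ω.

*Case a: θ\* ≤ a₀.* Take θ = 0 and any σ ∈ (0, R). Choose ρ = 0, λ = γ and a = 1 − γ. This is allowed, because ω ≤ 1 gives $a\ge a_0$. Then $T=\omega(1-2\gamma)\le g$ and $D=G(\omega)\le(1-g)^2/2$. Letting σ → R in (8) gives the required bound.

*Case b: θ\* > a₀.* We show that Ω ≥ 0. The argument uses the inequality

$$\frac{a_0^2\,\omega}{2-\omega}\ge G(\omega)\qquad(0\le\omega\le1). \tag{9}$$

By monotonicity in g, it suffices to check (9) for g = 3/16 and ω ≥ g. It then reads

$$\omega^3-\tfrac{855}{512}\omega^2+\tfrac{201}{256}\omega-\tfrac9{128}\ge0 .$$

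On [0, 1], this cubic exceeds $(\omega-0.776)^2(\omega-0.118)$ by at least 0.0005. This proves (9).

Take $\theta<\theta^*$ with $\theta\ge\max(a_0,\theta^*-g)$. Take σ from Lemma 1(b), and let λ = 0. If ω ≤ g, choose a = 1 and ρ = 0. Then D = 0 and T = ω, so (8) gives Ω ≥ 0.

If ω > g, put $a'=1-\gamma\omega=(2-\omega+g)/2\ge a_0$, and choose

$$a=\max(\theta^*,a'),\qquad\rho=\frac{a-g/\omega}{\theta}.$$

We have ρ ≥ 0, because $a'-g/\omega=\gamma(2-\omega)$. We have ρ ≤ 1, because $\theta^*-g/\omega\le\theta$ and

$$\gamma(2-\omega)=\tfrac12\bigl(2+g-\omega-2g/\omega\bigr)\le\tfrac12(\sqrt2-\sqrt g)^2\le a_0\le\theta .$$

The middle inequality comparing with $a_0$ uses g ≥ 1/8. A direct calculation gives T = g and

$$D=D(a)=(1-a)^2+\frac{(a\omega-g)^2}{\omega(2-\omega)},\qquad D(a')=G(\omega).$$

If a = a′, then (8) and (9) give Ω ≥ 0.

If $a=\theta^*>a'$, consider

$$\Phi(z)=\frac{z^2\omega}{2-\omega}-D(z)=\frac{2z\omega g-g^2}{\omega(2-\omega)}-(1-z)^2 .$$

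This function increases for z ≤ 1, and $\Phi(a')\ge0$ by (9). Hence (8) gives

$$\Omega\ge\Phi(\theta^*)-(\theta^{*2}-\theta^2)\ge-(\theta^{*2}-\theta^2).$$

In every subcase Ω is at least this last quantity. Letting θ increase to θ* completes the proof. ∎

### 3.2 Binary Classes

Write $\beta_x=\ln\frac{1-x}{x}$, and let $d(x\|y)$ be the binary divergence. Define $a_c$ by $\beta_{a_c}=\beta_p/2$. For $a\in(p,a_c]$, define b, g and m by

$$\beta_a+\beta_b=\beta_p,\qquad g=b-a,\qquad(1-2m)^2=(1-2a)(1-2b),\quad a\le m\le b, \tag{10}$$

and put

$$R_0(a)=\ln2-h(b)+d(a\|p),\qquad R_1(a)=\ln2-h(m). \tag{11}$$

As a increases, g decreases and $R_0$ increases, both strictly.

We also need two functions of a distance ω:

$$H_\theta(\omega)=h(\theta)-\omega\ln2-(1-\omega)h(\alpha_0),\qquad\alpha_0=\frac{\theta-\omega/2}{1-\omega}, \tag{12}$$

$$G(\omega)=\omega\,d(\gamma\|p),\qquad\gamma=\max\Bigl\{p,\frac{\omega-g}{2\omega}\Bigr\}. \tag{13}$$

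At ω = 0 we set γ = p. Since $\partial H_\theta/\partial\theta=\beta_\theta-\beta_{\alpha_0}$, the function $H_\theta(\omega)$ decreases strictly in $\theta<\frac12$ when ω > 0.

Let $a_1$ be the largest solution of $R_0(a)=R_1(a)$ in $(p,a_c)$. Let $a_2$ be the largest $a\le a_c$ for which

$$H_a(\omega)\ge G(\omega)\qquad\text{for all }\omega\in[0,2a(1-a)]. \tag{14}$$

**Theorem 3** *In the binary model, for every $p\in(0,\frac12)$, these numbers exist and satisfy $p<a_1<a_2<a_c$. For every $a\in(a_1,a_2]$,*

$$\mathcal E(R_0(a))=\beta_p\,(b-a). \tag{15}$$

*Moreover, for such a, for $t=\exp(-\beta_pgL)$ and for $R_1(a)<R\le R_0(a)$,*

$$\lim\frac1L\ln r^*(t)=R-R_0(a). \tag{16}$$

**Remarks:** Eq. (15) determines the exponent on the whole interval $(R_0(a_1),R_0(a_2)]$. The upper-bounds are again in Section 4.1. The lower bound on $e^*$ follows from (16) by Lemma 3, applied with a slightly smaller value of a.

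**Proof:** We first compare H with G, and then use the comparison in an experiment.

*A comparison.* Put $\omega_0=2m(1-m)=a(1-b)+b(1-a)$. At $\omega=\omega_0$, Eq. (10) gives

$$\omega_0\gamma=a(1-b),\qquad(1-\omega_0)p=ab,\qquad(1-\omega_0)(1-p)=(1-a)(1-b). \tag{17}$$

Substitution yields $H_m(\omega_0)=h(\omega_0)-h(m)$ and $G(\omega_0)=h(\omega_0)-h(b)+d(a\|p)$. Thus $F=H_m-G$ has F(0) = 0 and $F(\omega_0)=R_1-R_0$.

Up to $\omega_1=g/(1-2p)<\omega_0$, we have G = 0 and F′ > 0. Beyond $\omega_1$,

$$F'(\omega)=-\frac12\ln\Bigl(1-\frac{(1-2m)^2}{(1-\omega)^2}\Bigr)-\frac12\ln\Bigl(1-\frac{g^2}{\omega^2}\Bigr)+\frac12\ln4p(1-p).$$

This function is convex, and it vanishes at $\omega_0$ by (17). So the part of $[0,\omega_0]$ where F′ ≤ 0 is an interval ending at $\omega_0$. The minimum of F is therefore at an endpoint:

$$H_m(\omega)-G(\omega)\ge\min\{0,\,R_1-R_0\}\qquad(0\le\omega\le\omega_0). \tag{18}$$

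*The interval is non-empty.* At $a=a_c$ we have $R_0-R_1=d(a\|p)>0$. As a decreases to p, we have $1-2b\to0$ and $R_0=O((1-2b)^2)$, whereas $R_1\ge(1-2a)(1-2b)/2$ by Pinsker's inequality. Hence $a_1$ exists, and $R_0>R_1$ on $(a_1,a_c]$.

At $a=a_1$, we have a < m. Inequality (18) then gives $H_a>H_m\ge G$ on $(0,2a(1-a)]$. Since G vanishes near zero, uniformly for nearby a, condition (14) persists for slightly larger a.

Condition (14) is closed. It is inherited by smaller a, because $H_a$ then increases, G decreases and the range of ω shrinks. It fails at $a_c$, where $H_a(\omega_0)-G(\omega_0)<0$. Thus $a_1<a_2<a_c$, and (14) holds on $(a_1,a_2]$.

*The experiment.* Let Ω be the lower limit of $L^{-1}\ln(f+e/t)$. By Lemma 1(c), we may assume ψ(p) = 0. Let $\theta^*\ge p$ be the largest level at which ψ vanishes.

Take $\theta\in(0,\frac12)$, σ and ω as in Lemma 2, so that $0<\alpha_0<\frac12$. Take γ from (13). Suppose that $\alpha\in(0,\gamma]$ satisfies

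$$(1-\omega)\alpha+\omega\gamma\le\theta^*,\qquad2\theta\gamma\le\theta^*. \tag{19}$$

We claim that

$$\Omega\ge\sigma+H_\theta(\omega)-(1-\omega)d(\alpha\|p)-G(\omega). \tag{20}$$

For a pair (i, j), let $\Lambda_{x,z}$ be the law of the word obtained from $c_i$ by independent flips. The flip probability is x where $c_i$ and $c_j$ agree, and z where they differ.

Let Γ be the kernel that flips, independently with probability ζ, each bit of y that agrees with $c_j$. It does not depend on i. It transforms $\Lambda_{\alpha,\gamma}$ into $\Lambda_{\tilde\alpha,\tilde\gamma}$, where

$$\tilde\alpha=\alpha+(1-\alpha)\zeta,\qquad\tilde\gamma=(1-\zeta)\gamma .$$

If $\alpha\ge2\alpha_0\gamma$, take ζ = 0. Otherwise choose ζ so that $\tilde\alpha=2\alpha_0\tilde\gamma$. In both cases, the numbers

$$k_\pm=\tilde\gamma\pm\frac{\tilde\gamma-\tilde\alpha}{1-2\alpha_0}$$

belong to [0, 1].

Generate Ỹ from $c_I$ by independent flips, with probability $k_+$ where U differs from $c_I$ and $k_-$ elsewhere. Then Ỹ is exactly an observation of I, of level $\theta k_++(1-\theta)k_-$. This level equals $(1-\omega)\alpha+\omega\gamma$ when ζ = 0, and $2\theta\til\gamma$ otherwise. By (19), Lemma 1(a) applies to Ỹ.

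Next generate Y from (I, J, Ỹ), using the conditional law of y given $\tilde y$ under $\Lambda_{\alpha,\gamma}(y)\Gamma(\tilde y|j,y)$. If U had law $\Lambda_{\alpha_0,1/2}$, then Ỹ would have law $\Lambda_{\tilde\alpha,\tilde\gamma}$, by the choice of $k_\pm$. The pair (Y, Ỹ) would then have law $\Lambda_{\alpha,\gamma}\Gamma$.

On $A_\varepsilon$, both classes fit U. Hence, up to O(εL), the word U differs from $c_I$ in $\omega L/2$ positions where the centres differ, and in $(1-\omega)\alpha_0L$ positions where they agree. The joint probability of (I, U, J) on this event is therefore at most

$$\frac1N\exp\{-L(\sigma+H_\theta(\omega)-O(\varepsilon))\}\,\Lambda_{\alpha_0,1/2}(u).$$

By the law of large numbers, the corresponding counts for Y are $\omega\gamma L$ and $(1-\omega)\alpha L$, up to O(εL), except with vanishing probability. For such Y,

$$\frac{\Lambda_{\alpha,\gamma}(Y)}{W_I(Y)}=\exp\{L((1-\omega)d(\alpha\|p)+G(\omega)+O(\varepsilon))\},$$

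$$\frac{W_I(Y)}{W_J(Y)}=\exp\{L(\beta_p\omega(1-2\gamma)+O(\varepsilon))\}\le\frac{\exp(O(\varepsilon L))}{t}.$$

Theorem 1 and ε → 0 now prove (20).

Put $a(\omega)=(1-\omega)p+\omega\gamma$. This is non-decreasing in ω, and $a(\omega_0)=a$ by (17).

*Case a: θ\* ≥ a.* Take θ = m. With probability tending to one, the likelihood of U given I is $\exp(-Lh(m)+o(L))$, and its unconditional probability is at least $2^{-L}/L$. So (5) holds for every $\sigma\in(0,R-R_1)$. Lemma 2 gives $\omega\le\omega_0$.

The choice α = p satisfies (19), since

$$a(\omega)\le a,\qquad 2m\gamma\le\frac{a(1-b)}{1-m}\le a.$$

By (20) and (18), $\Omega\ge(R-R_1)+(R_1-R_0)=R-R_0$.

*Case b: θ\* < a.* We show that Ω ≥ 0. Take $\theta=\theta^*+\eta$, where η > 0 is so small that

$$\theta\le a,\qquad\eta\le g/2,\qquad\theta\max(2p,1-g)\le\theta^*.$$

The second condition in (19) then holds. Take σ from Lemma 1(b). Lemma 2 gives $\omega\le2a(1-a)$.

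If $a(\omega)\le\theta^*$, choose α = p. Then (20) and (14) give $\Omega\ge H_a(\omega)-G(\omega)\ge0$.

Otherwise γ > p, so $\omega\gamma=(\omega-g)/2$. For $z\in[\theta^*,a(\omega)]$, put

$$\alpha(z)=\frac{z-\omega\gamma}{1-\omega},\qquad\Phi(z)=H_{z+\eta}(\omega)-(1-\omega)d(\alpha(z)\|p).$$

Let $\alpha_0$ now refer to level z + η. Since η ≤ g/2, we have $0<\alpha_0\le\alpha(z)\le p$, and hence

$$\Phi'(z)=(\beta_{z+\eta}-\beta_p)+(\beta_{\alpha(z)}-\beta_{\alpha_0})\le0 .$$

The choice $\alpha=\alpha(\theta^*)$ satisfies (19). Therefore

$$\Omega\ge\Phi(\theta^*)-G(\omega)\ge\Phi(a(\omega))-G(\omega)\ge H_{a+\eta}(\omega)-G(\omega).$$

As η → 0, $H_{a+\eta}$ tends to $H_a$ uniformly on $[0,2a(1-a)]$. Condition (14) gives $\Omega\ge0\ge R-R_0$. ∎

## 4 Upper-bounds

### 4.1 The Matching Bounds

These bounds are cases of those of Forney [3] and Viterbi [4]. We include the short proof.

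Select the classes with $W_i(y)\ge t\max_jW_j(y)$. This subset is never empty. Bounding e and f by sums over pairs gives, for $0\le s\le1$,

$$e+tf\le\frac1N\sum_{i\ne j}\int\min(W_i,tW_j)\le\frac{t^s}N\sum_{i\ne j}\int W_i^{1-s}W_j^s. \tag{21}$$

For the regular simplex, $|c_i-c_j|^2\ge4L$, so each integral on the right is at most $\exp(-2s(1-s)L)$. The choice $s=(1+g)/2$ gives the upper-bound in (7).

For independent uniform binary centres, the mean of each such integral is

$$\Bigl[\tfrac12\bigl(p^s+(1-p)^s\bigr)\bigl(p^{1-s}+(1-p)^{1-s}\bigr)\Bigr]^L .$$

For $s=\beta_a/\beta_p$, this equals $t^{1-s}\exp(-R_0(a)L)$, which gives the upper-bound in (16).

Both bounds hold at all rates, for every $g\in(0,1)$ in the Gaussian model and every $a\in(p,a_c)$ in the binary model. To obtain (6) and (15), take g slightly below the value at which the exponent of $f+e/t$ vanishes. Then $\bar n-1\le f$ is exponentially small, and e ≤ t. This completes the proofs of Theorems 2 and 3.

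### 4.2 An Upper-bound Below the Simplex

The optimality of the simplex cannot be extended much beyond the range of Theorem 2. The construction below uses Forney's bound on an enlarged input alphabet. Related product-space improvements are known for erasures-only and mismatched decoding [11].

**Theorem 4** *In the Gaussian model, let $6-4\sqrt2<R<1$, and put*

$$\mathcal E_s=2\Bigl(\sqrt R-\sqrt{2\sqrt R-1}\Bigr).$$

*With the regular simplex, every rule of average size at most $\bar n$ has $e\ge\exp(-\mathcal E_sL-o(L))$. On the other hand,*

$$\liminf-\frac1L\ln e^*(\bar n)>\mathcal E_s .$$

**Proof:** Put $a=\sqrt R$ and $b=\sqrt{2a-1}$. The assumption on R gives $0<b<a<1$ and $a+b>1$.

*The simplex.* Up to a translation and a factor 1 + o(1) in L, the simplex consists of orthogonal vectors. Take I and J independent and uniform. Let $\tilde Y=a'c_I+Z$ and $Y=\tilde Y+b'c_J$, where a′ > a and 0 < b′ < b.

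Since $a'^2>R$, the centre most correlated with Ỹ is $c_I$ with probability tending to one. Theorem 1 applies with ℓ = 1,

$$t=\exp(-2(a'-b')L),\qquad B=\exp\{L((1-a')^2+b'^2-R)+o(L)\}.$$

We have $(1-a)^2+b^2=R$, so B is exponentially small when a′ is close enough to a. As $f\le\bar n$, it follows that e ≥ t for large L. Now let a′ → a and b′ → b.

*A better configuration.* Form each centre from $\lfloor L/\lambda\rfloor$ blocks. Choose each block independently and uniformly from K orthogonal vectors of squared norm 2λ. Select class i when $W_i\ge t\sum_{j\ne i}W_j$, where $t=\exp(-2gL)$.

Put $\rho=(1-b)/a\in(0,1)$. Then

$$e+tf=\frac1N\sum_i\int\min\Bigl(W_i,\,t\sum_{j\ne i}W_j\Bigr)\le\frac{t^{1-b}}N\sum_i\int W_i^{b}\Bigl(\sum_{j\ne i}W_j^{a}\Bigr)^{\rho}.$$

Average over the centres and apply Jensen's inequality. Some configuration satisfies

$$\frac1L\ln(f+e/t)\le2gb+\rho R-b(1-b)-\rho a(1-a)+\frac{\ln\Theta}\lambda+o(1), \tag{22}$$

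where, with independent standard normals $Z_k$,

$$\Theta=E[F_bF_a^\rho],\qquad F_z=\frac1K\sum_{k=1}^K\exp\bigl(z\sqrt{2\lambda}\,Z_k-z^2\lambda\bigr).$$

At g = a − b, the first four terms of (22) sum to $2a-1-b^2=0$.

The function $x^\rho$ lies below its cubic Taylor polynomial at 1, since its fourth derivative is negative. For fixed λ, the $L^4$ norms of $F_a-1$ and $F_b-1$ are $O(K^{-1/2})$. Consequently,

$$\Theta\le1+\frac\rho K\Bigl[\bigl(\exp(2ab\lambda)-1\bigr)-\frac{1-\rho}2\bigl(\exp(2a^2\lambda)-1\bigr)\Bigr]+O(K^{-3/2}).$$

Because a > b, the bracket is negative for large λ. Fix such a λ, and then fix K so large that Θ < 1. The right side of (22) then remains negative for some g > a − b.

For this g, f is exponentially small and $e\le\exp(-2gL)$. Finally, replace each empty subset by a singleton. Empty subsets have probability at most e, so the average size is at most 1 + f. ∎

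## 5 Examples

### 5.1 A Binary Problem

Take p = 0.1, for which the capacity is 0.368 nats per bit. Numerical evaluation gives $a_1\approx0.200$ and $a_2\approx0.220$. Theorem 3 thus covers the rates from about 0.120 to about 0.160. For instance, a = 0.21 gives R ≈ 0.140 and $\mathcal E(R)\approx0.186$.

### 5.2 Comparison with Top-n Ranking

In the binary model, top-n ranking with any subexponential n obeys the sphere-packing bound [9]. Its exponent is at most $d(\delta\|p)$, where $h(\delta)=\ln2-R$ and $\delta<\frac12$. In the example above this is about 0.084, less than half the exponent of the optimum rule.

In the Gaussian model, the corresponding bound is $(1-\sqrt R)^2$. Indeed, at a level $\theta<\sqrt R$, Fano's inequality keeps the error of any subexponential list away from zero. Changing the measure to level 1 costs at most a factor $\exp\{(1-\theta)^2L+o(L)\}$.

| R | Optimum rule, best centres (exact) | Top-n ranking, any centres (at most) |
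|---|---|---|
| 0.02 | 1.600 | 0.738 |
| 0.125 | 1.000 | 0.418 |
| 0.32 | 0.400 | 0.189 |

## 6 Implications

On the ranges of Theorems 2 and 3, the limit of class-selective rejection is now known to exponential order, over all rules and all placements of the classes. Every fixed budget $\bar n>1$ has the same exponent. In the examples of Section 5, an average of 1.01 candidates is eventually better than a fixed list of any length.

For coding theory, the same theorems give exact reliability functions for variable-size list decoding. They cover an interval of rates on every binary symmetric channel with $0<p<\frac12$, and all rates up to 33% of capacity on the infinite-bandwidth Gaussian channel.

For a bounded average list size, they also show, together with Theorem 4, where the conclusion that Viterbi drew from his hypothesis is correct. Orthogonal signals are exponentially optimal for R ≤ 169/512, with no hypothesis needed. They are not optimal for 6 − 4√2 < R < 1.

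## 7 Conclusion

We have determined the least attainable error exponent of class-selective rejection for Gaussian classes at rates up to 169/512, and for binary classes on an interval of rates at every noise level. The lower bounds come from one inequality, applied on either side of the level at which the classes cease to be identifiable.

Three questions are not settled here: the optimality of the simplex for 169/512 < R ≤ 6 − 4√2, the exact Gaussian exponent above 169/512, and the binary exponent outside the interval of Theorem 3.

## References

[1] T.M. Ha, "An Optimum Decision Rule for Pattern Recognition," Technical Report, Institut für Informatik und Angewandte Mathematik, University of Berne, November 1995.

[2] C.K. Chow, "On Optimum Recognition Error and Reject Tradeoff," *IEEE Transactions on Information Theory*, Vol. 16, No. 1, pp. 41-46, 1970.

[3] G.D. Forney, Jr., "Exponential Error Bounds for Erasure, List, and Decision Feedback Schemes," *IEEE Transactions on Information Theory*, Vol. 14, No. 2, pp. 206-220, 1968.

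[4] A.J. Viterbi, "Error Bounds for the White Gaussian and Other Very Noisy Memoryless Channels with Generalized Decision Regions," *IEEE Transactions on Information Theory*, Vol. 15, No. 2, pp. 279-287, 1969.

[5] A. Barg, "Improved Error Bounds for the Erasure/List Scheme: The Binary and Spherical Cases," *IEEE Transactions on Information Theory*, Vol. 50, No. 10, 2004.

[6] A. Somekh-Baruch and N. Merhav, "Exact Random Coding Exponents for Erasure Decoding," *IEEE Transactions on Information Theory*, Vol. 57, No. 10, 2011.

[7] V.Y.F. Tan and P. Moulin, "Fixed Error Asymptotics for Erasure and List Decoding," arXiv:1402.4881, 2014.

[8] M. Hayashi and V.Y.F. Tan, "Asymmetric Evaluations of Erasure and Undetected Error Probabilities," arXiv:1407.0142, 2014.

[9] C.E. Shannon, R.G. Gallager and E.R. Berlekamp, "Lower Bounds to Error Probability for Coding on Discrete Memoryless Channels," Parts I and II, *Information and Control*, Vol. 10, pp. 65-103 and 522-552, 1967.

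[10] A. Barg and A. McGregor, "Distance Distribution of Binary Codes and the Error Probability of Decoding," *IEEE Transactions on Information Theory*, Vol. 51, No. 12, 2005.

[11] I. Csiszár and P. Narayan, "Channel Capacity for a Given Decoding Metric," *IEEE Transactions on Information Theory*, Vol. 41, No. 1, pp. 35-43, 1995.
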